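# A Sharp Cube-Root Law for SRPT in the M/G/k with a Fixed Number of Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Shortest Remaining Processing Time scheduling on $k$ servers of speed $1/k$ (SRPT-$k$) with the same policy on one server of speed $1$ (SRPT-1), under Poisson arrivals at load $\rho<1$. Grosof, Scully and Harchol-Balter proved that the ratio of the two mean response times tends to $1$ as $\rho\to1$. Their theorem concerns a fixed size distribution and needs a condition somewhat stronger than finite variance.

We give a bound for every load and every size distribution with finite mean. If SRPT-1 holds $n$ jobs on average, then SRPT-$k$ holds at most $n+Ck^{5/3}n^{1/3}$, where $C$ is an absolute constant. The response time ratio is therefore at most $1+Ck^{5/3}(\log\frac1{1-\rho})^{-2/3}$.

For each fixed $k\ge2$, the exponents $1/3$ and $-2/3$ are *best possible*: bounded distributions that vary with the load attain them. We also show that, for fixed $k\ge2$, the known logarithmic additive bound is tight for Pareto sizes with finite variance.

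## 1 Introduction

On a single server, SRPT minimizes mean response time [19], and its mean response time in the M/G/1 has an explicit formula [20]. With several servers, SRPT is no longer optimal [2], and no such formula is known. The standard benchmark for SRPT-$k$ is SRPT-1. One fast server can imitate any schedule on $k$ slow ones, so SRPT-1 gives a lower bound for every $k$-server policy.

The main theorem of Grosof, Scully and Harchol-Balter [3] states that

$$\lim_{\rho\to1}\frac{\mathbf E[T^{\text{SRPT-}k}]}{\mathbf E[T^{\text{SRPT-}1}]}=1$$

for a fixed size distribution $S$ that is bounded or whose tail has upper Matuszewska index below $-2$. The load needed to bring this ratio near $1$ might depend on $S$. This raises two questions.

> *Does high load alone force SRPT-$k$ to be close to SRPT-1, whatever the size distribution?*

> *If so, how fast does the worst ratio converge?*

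We answer both. Write

$$L=\log\frac1{1-\rho},\qquad n=\lambda\mathbf E[T^{\text{SRPT-}1}],\qquad \Delta=\lambda\mathbf E[T^{\text{SRPT-}k}]-n,$$

where $\lambda$ is the arrival rate. By Little's law, $n$ is the mean number of jobs under SRPT-1, and $\Delta$ is the mean number of extra jobs under SRPT-$k$.

**Theorem 6.1.** *There is an absolute constant $C$ such that, in every M/G/k with finite mean job size and load $\rho\in(0,1)$,*

$$\Delta\le Ck^{5/3}n^{1/3}\qquad\text{and}\qquad \frac{\mathbf E[T^{\text{SRPT-}k}]}{\mathbf E[T^{\text{SRPT-}1}]}\le1+\frac{Ck^{5/3}}{L^{2/3}}.$$

**Theorem 7.2.** *For each $k\ge2$ there is $c_k>0$ such that, for every $\rho$ sufficiently close to $1$, some bounded size distribution at load $\rho$ has $n\le3L$ and $\Delta\ge c_kL^{1/3}$.*

Together these give, for fixed $k\ge2$ and $\rho\to1$,

$$\sup_{S:\ \mathbf E[S]<\infty}\ \frac{\mathbf E[T^{\text{SRPT-}k}]}{\mathbf E[T^{\text{SRPT-}1}]}=1+\Theta\!\left(\Big(\log\frac1{1-\rho}\Big)^{-2/3}\right).$$

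The proof in [3] treats the times at which fewer than $k$ small jobs are present by a worst-case argument. We instead study the distribution of the state at those times. We show that either two servers are rarely free of small jobs at once, or SRPT-1 already holds many jobs. The cube root is where these alternatives balance.

## 2 Prior Work

### 2.1 Multiserver SRPT in Heavy Traffic

The analysis in [3] gives $\Delta=O(kL)$. It adapts a comparison of relevant work from the worst-case analysis of Leonardi and Raz [8].

Scully, Grosof and Harchol-Balter [18] extended the logarithmic bound to the Gittins policy, of which SRPT is a special case. They proved heavy-traffic optimality when $\mathbf E[S^2(\log S)^+]<\infty$. Scully [17] obtained $\Delta\le C(k-1)L$ with $C\approx3.775$, and Hong and Scully [5] extended this to renewal arrivals and setup times.

To our knowledge, these are the strongest published guarantees. They give a ratio tending to $1$ only when $n/L\to\infty$. This condition can fail: Pareto sizes of index in $(1,2)$ have $n=\Theta(L)$ [10]. Uniformly in $S$, the logarithmic bound gives only a ratio of $O(k)$.

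### 2.2 Other Results on Multiserver Scheduling

Wang and Grosof [14] give lower bounds for arbitrary M/G/k policies, aimed at moderate load. Grosof and Hurtado-Lange [2] construct a policy that strictly improves on SRPT-$k$. Li, Harchol-Balter and Scheller-Wolf [9] study response time tails under heavy-tailed sizes. Xie, Scully, Righter and Grosof [16] prove heavy-traffic optimality for a class of generalized switches with bounded durations. These works address different questions from the rate studied here.

### 2.3 Techniques

Our starting point is the work integral number equality (WINE) and the relevant-work decomposition of [18]. A version of WINE for SRPT also appears in [1]. Lemma 4.1 rearranges these two identities.

Lemma 5.2 is an analogue of the distributional Little's law [4, 6], with arrival order replaced by SRPT order. The covering argument in Lemma 5.4 uses the idea of random cutouts [11, 13]. We use rate conservation [12] throughout.

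## 3 Model

Jobs arrive in a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $S>0$, and $\rho=\lambda\mathbf E[S]\in(0,1)$. The distribution of $S$ may have atoms. We write $\varepsilon=1-\rho$ and $\nu(dx)=\lambda\mathbf P\{S\in dx\}$.

A job's *key* is the pair (remaining size, arrival time). One job is *ahead* of another if its key is lexicographically smaller. SRPT-$k$ serves the first $k$ jobs in this order, each at speed $1/k$, with free preemption and migration. A job that is ahead of another is served whenever the other is. It therefore stays ahead and departs no later.

Define

$$\theta(r)=\nu(r,\infty),\qquad v(r)=1-\int_{(0,r]}x\,\nu(dx),$$

$$u(r)=v(r)-r\theta(r),\qquad V(r)=\int\min(x,r)^2\,\nu(dx).$$

Thus $v(r)$ is the quantity $1-\rho_{\le r}$ of [3]. We have $u(r)=1-\int_0^r\theta$, so $\varepsilon\le u(r)\le v(r)$ and $r\theta(r)\le v(r)$.

In the stationary SRPT-$k$ system, let $X_1\le X_2\le\cdots$ be the remaining sizes, with $X_i=\infty$ if fewer than $i$ jobs are present. We use the following notation.

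- $N_r$ is the number of jobs of remaining size at most $r$, and $W_r$ is their total remaining size.
- $I_r=(k-N_r)^+/k$ is the fraction of servers not serving those jobs.
- The *$z$-system* is SRPT-$k$ fed only the arrivals of size at most $z$. It holds $N^{[z]}$ jobs.
- $Y_r$ is the workload of a work-conserving single server of speed $1$ fed only the arrivals of size at most $r$.

All of these systems share one arrival process. Unless a time is specified, they are observed at time $0$.

**Lemma 3.1.** *SRPT-$k$ has a stationary version whose state is a function of the past arrivals. In this version,*

$$\sum_{i\le k}\mathbf P\{X_i\in dy\}=k\theta(y)\,dy\ \text{ on }(0,\infty),\qquad \mathbf E[I_r]=u(r),\tag{3.1}$$

$$N^{[z]}\le N_z,\qquad Y_r\le W_r\le Y_r+kr.\tag{3.2}$$

*Proof.* See Appendix A.

We also need standard M/G/1 facts. Let

$$\psi_y(s)=s-\int_{(0,y]}(1-e^{-sx})\,\nu(dx).$$

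Its inverse $\Phi_y$ on $[0,\infty)$ is concave, with slope at most $1/v(y)$. If $\tau_y$ is the length of a busy period of $Y_y$, the Pollaczek–Khinchine and Takács formulas read

$$\mathbf E[e^{-sY_y}]=\frac{s\,v(y)}{\psi_y(s)},\qquad \Phi_y(p)=p+\nu(0,y]\,\big(1-\mathbf E[e^{-p\tau_y}]\big).\tag{3.3}$$

Since $e^{-x}-1+x\ge x^2/4$ on $[0,2]$,

$$\psi_y(s)\ge\frac{s^2}4\int_{(0,y']}x^2\,\nu(dx)\qquad\text{if }y'\le y\text{ and }sy'\le2.\tag{3.4}$$

Outside Section 7, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Background and Challenges

### 4.1 From Relevant Work to the Gap

Define

$$n(r)=\int_0^r\frac{V(y)}{2y^2v(y)}\,dy,\qquad G(r)=\frac1k\sum_{j<i\le k}\mathbf E\big[\min(1,X_j/r);\ X_j<\infty,\ X_i>r\big],$$

where the minimum is read as $1$ at $r=0$. Monotonicity of $V$ and $v$ gives

$$n(2r)-n(r)\ge\frac{V(r)}{4r\,v(r)}.\tag{4.1}$$

Let $\mu$ be the measure with $\mu(0,r]=1/v(r)-1$. For a *depth* $w\in(0,L)$, let $r_w=\inf\{r:v(r)\le e^{-w}\}$. Then $v(r_w)\le e^{-w}$, and $\mu$ is the image of $e^w\,dw$ under $w\mapsto r_w$.

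**Lemma 4.1.** *We have $n=n(\infty)$ and*

$$\Delta=G(0)+\int G\,d\mu=G(0)+\int_0^Le^wG(r_w)\,dw.\tag{4.2}$$

*Proof.* Larger jobs are served down to remaining size $r$ at rate $\theta(r)$. Weight each such event by the total remaining size of the jobs ahead of that job, and let $\Gamma(r)$ be the weighted rate.

By (3.2), $W_r$ has finite moments. Rate conservation for $W_r^2/2$ gives

$$\mathbf E[(1-I_r)W_r]=(1-v(r))\mathbf E[W_r]+\tfrac12V(r)+r\Gamma(r).$$

A job of remaining size $x$ contributes $\int_x^\infty x r^{-2}dr=1$ to $\int_0^\infty W_r r^{-2}dr$. This is WINE. The mean number of jobs is therefore

$$\int_0^\infty\frac{V(r)/2+\mathbf E[I_rW_r]+r\Gamma(r)}{r^2v(r)}\,dr.$$

For $k=1$ the last two terms in the numerator vanish, so $n=n(\infty)$.

For general $k$,

$$I_rW_r=\frac1k\sum_{j<i\le k}X_j\mathbf 1(X_j\le r<X_i).$$

Because jobs in service move at speed $1/k$,

$$\int_0^\infty\frac{\Gamma(r)}{r\,v(r)}\,dr=\frac1k\sum_{j<i\le k}\mathbf E\Big[\frac{X_j}{X_i\,v(X_i)};\ X_i<\infty\Big].$$

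Hence $\Delta=\frac1k\sum_{j<i\le k}\mathbf E[\chi(X_j,X_i);\,X_j<\infty]$, where

$$\chi(a,b)=a\int_a^b\frac{dr}{r^2v(r)}+\frac a{b\,v(b)}=1+\int_{(0,b]}\min(1,a/r)\,\mu(dr).$$

The term $a/(b\,v(b))$ is $0$ when $b=\infty$. The second equality follows by substituting $1/v(r)=1+\mu(0,r]$. By (3.1), $X_i$ has no finite atoms for $i\le k$, so taking expectations gives (4.2). ∎

**Corollary 4.2.** *We have $L\le n\le\rho/\varepsilon$. Also $G(0)\le(k-1)\rho$ and $e^wG(r_w)\le k-1$, so*

$$\Delta\le(k-1)(\rho+L).\tag{4.3}$$

*Proof.* The bounds on $G$ follow from (3.1), which gives $\sum_{j\le k}\mathbf P\{X_j<\infty\}=k\rho$ and $G(r)\le(k-1)u(r)$.

The bound $n\ge L$ is known [15], and we include a short proof. Let $U$ be uniform on $(0,1)$. Since $V(r)=2\int_0^ry\theta(y)\,dy$,

$$n=\int_0^\infty\theta(y)\,\mathbf E[1/v(y/U)]\,dy.$$

This is at most $\rho/\varepsilon$. Since $\mathbf E[v(y/U)]=u(y)$, Jensen's inequality shows that it is at least $\int_0^\infty\theta/u=L$. ∎

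### 4.2 Why the Logarithmic Bound Is Hard to Improve

Bound (4.3) charges $k-1$ for each unit of depth. To improve it, we must show that $G(r)$ is much smaller than $v(r)$. The main contribution to $G(r)$ comes from states in which one server has no job below $r$ and another has no job far below $r$. There are two obstacles.

First, these states lie inside an event of probability at most $k\,v(r)$, so unconditional estimates of the queue say little about them. Second, $G(r)$ can really be comparable to $v(r)$ over many scales, as Section 7 shows. Any improvement must therefore use the size of $n$.

## 5 Analysis of SRPT-$k$

Throughout this section $k\ge2$. The analysis has three steps.

- We express the law of $N^{[z]}$ through a random Poisson parameter $K$. When $K$ is large, having $k-2$ or fewer jobs is much less likely than having $k-1$.
- We show that $K$ is rarely much smaller than an explicit quantity $H_z$, even on the rare events that matter.
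- We show that $H_z$ is large at large depth, unless $n$ is large.

### 5.1 The Jobs Still Present

Fix $z$. Let $\eta$ be the set of arrivals $(t,x)$ with $t<0$ and $x\le z$. Let $\eta^\circ\subseteq\eta$ consist of those that have left the $z$-system by time $0$.

**Definition 5.1.** Let $\xi$ be an arrival set that leaves SRPT-$k$ empty at time $0$. The *shadow* of a point $(t,x)$ is a fictitious job of size $x$ that arrives at time $t$. It is served at speed $1/k$ exactly when fewer than $k$ jobs of $\xi$ are present, and it does not affect those jobs.

Let $\mathcal R(\xi)$ be the set of $(t,x)\in(-\infty,0)\times(0,z]$ whose shadow stays behind every job of $\xi$ during $[t,0]$ and is unfinished at time $0$. On $\{N^{[z]}=0\}$, define

$$K=\int_{\mathcal R(\eta)}dt\,\nu(dx).$$

**Lemma 5.2.** *For every measurable $F\ge0$ and integer $j\ge0$,*

$$\mathbf E[F(\eta^\circ);\,N^{[z]}=j]=\mathbf E\Big[F(\eta)\frac{K^j}{j!};\ N^{[z]}=0\Big].$$

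*The function $F$ may also depend on the arrivals of size greater than $z$.*

*Proof.* Let $\mathcal A$ be a finite set of arrivals added to a set $\xi$. We claim that the following statements are equivalent.

1. Under input $\xi\cup\mathcal A$, the jobs present at time $0$ are exactly those of $\mathcal A$.
2. Input $\xi$ leaves the system empty at time $0$, and $\mathcal A\subseteq\mathcal R(\xi)$.

Assume (2). Give the jobs of $\xi$ strict priority over those of $\mathcal A$, and use SRPT within each class. Each job of $\mathcal A$ is served only when its shadow is. It therefore stays behind all jobs of $\xi$ and is present at time $0$. So this schedule is the SRPT-$k$ schedule, and (1) holds.

Assume (1). No job of $\mathcal A$ is ever ahead of a job of $\xi$, since it would then depart by time $0$. So the jobs of $\xi$ evolve as if they were alone, and all of them depart. The first job of $\mathcal A$ in key order is served exactly when fewer than $k$ jobs of $\xi$ are present. Thus the least key in $\mathcal A$ and the least key among the shadows of $\mathcal A$ decrease at the same times, and they are updated identically at arrivals. These two keys coincide throughout. Every shadow therefore stays behind the jobs of $\xi$ and is unfinished at time $0$, which gives (2).

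The multivariate Mecke formula [7, Theorem 4.4] states that, for $f\ge0$,

$$\mathbf E\sum_{p_1,\dots,p_j\in\eta\text{ distinct}}f(p_1,\dots,p_j,\eta)=\int\mathbf E\big[f(p_1,\dots,p_j,\eta\cup\{p_1,\dots,p_j\})\big]\,dp_1\cdots dp_j,$$

where $dp=dt\,\nu(dx)$. Take $f$ to be $F(\eta\setminus\{p_1,\dots,p_j\})/j!$ times the indicator that $p_1,\dots,p_j$ are exactly the jobs present at time $0$. The equivalence gives the stated identity. Larger arrivals are independent of $\eta$, so we may condition on them. ∎

### 5.2 Idle Capacity at Two Scales

The idle capacity of the $z$-system has mean $v(z)$, which may be far larger than $v(r)$. The next lemma shows that restricting $Y_r$ removes this discrepancy, up to a factor of order $kr/z$.

**Lemma 5.3.** *For $0<z\le r$,*

$$\mathbf P\{N^{[z]}<k,\ Y_r\le2kr\}\le Ck^2v(r)\frac rz,\qquad \mathbf P\{Y_z=0,\ Y_r\le2kr\}\le Ck\,v(r)\frac rz.$$

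*Proof.* Consider either the $z$-system or the single-server queue $Y_z$. Let $Z$ be its workload and $I$ its idle capacity, so that $\mathbf E[I]=v(z)$. It suffices to show in both cases that

$$\mathbf E[I;\,Y_r\le2kr]\le Ck\,v(r)\,r/z.$$

Put the arriving work from sizes in $(z,r]$ into a buffer that drains at rate $I$ when nonempty. This work arrives at rate $b=v(z)-v(r)<\mathbf E[I]$. The buffer therefore has a stationary content $B$, and $\mathbf E[I;\,B=0]=v(r)$.

The sum $Z+B$ has the same input as $Y_r$. It drains at rate $1$ unless $B=0$ and $I>0$, in which case it is at most $kz$. Looking back to the last such time gives

$$Y_r\le Z+B\le Y_r+kz.$$

Let $s=1/(kr)$ and $f=e^{-sZ-2sB}$. Rate conservation for $f$ gives

$$0=\Big(\psi_z(s)-\int_{(z,r]}(1-e^{-2sx})\,\nu(dx)\Big)\mathbf E[f]+s\,\mathbf E[If]-2s\,\mathbf E[If;\,B=0].$$

Here $\psi_z(s)\ge0$ and the integral is at most $2sb$. Hence $\mathbf E[If]\le2v(r)+2b\,\mathbf E[f]$.

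By (3.3), $\mathbf E[f]\le s\,v(r)/\psi_r(s)$. By (3.4), $\psi_r(s)\ge s^2zb/4$. Therefore $\mathbf E[If]\le10k\,v(r)\,r/z$. Finally, $f\ge e^{-6}$ whenever $Y_r\le2kr$. ∎

### 5.3 The Poisson Parameter Is Large

For $0<\ell<z/5$, define

$$a(\ell)=\Phi_{4\ell}\big(\nu(4\ell,z]+\nu(5\ell,z]\big)-\Phi_{4\ell}\big(\nu(4\ell,z]\big).$$

Set $a(\ell)=0$ for $\ell\ge z/5$, and let

$$H_z=\frac23\int_0^\infty a(\ell)\,d\ell.$$

The slope bound on $\Phi_y$ shows that $H_z$ is finite. Combined with $y\theta(y)\le v(y)$, it also gives

$$\Phi_y(\nu(y,z])\le\frac1y,\qquad a(\ell)\le\frac1{4\ell}.\tag{5.1}$$

**Lemma 5.4.** *For $0<z\le r$,*

$$\mathbf E[e^{-K};\,N^{[z]}=0,\ Y_r\le kr]\le e^{-H_z}\,\mathbf P\{Y_z=0,\ Y_r\le2kr\}.$$

*Proof.* We may assume $\nu(0,z]>0$. The event $N^{[z]}=0$ implies $Y_z=0$, so we condition on $Y_z(0)=0$.

Give each time $t<0$ a *label*, equal to the idle time of $Y_z$ in $[t,0]$. Idle periods are exponential, so the labels of the past busy periods of $Y_z$ form a Poisson process of rate $\nu(0,z]$. The busy periods themselves are i.i.d. marks of this process.

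Consider a busy period with label $\ell$, length $\tau$ and largest job size $m$. Call it *tame* if $m\le4\ell$. Otherwise call it *blocking*, and say that it covers the labels $[\ell,m/4)$. Let $\mathcal U$ be the set of uncovered labels. If $\ell\in\mathcal U$, then all jobs in busy periods of label at most $\ell$ have size at most $4\ell$.

*Step 1: a lower bound on $K$.* Suppose $N^{[z]}(0)=0$, and let $t$ have label $\ell\in\mathcal U$. If $Y_z$ is idle at $t$, let $t_0=t$. Otherwise, let $t_0$ be the instant just before the busy period containing $t$.

Let $Z_0$ be the workload of the $z$-system at $t_0$, and let $U_0$ be its total idle capacity over $[t_0,0]$. The $z$-system and $Y_z$ receive the same input and are both empty at time $0$. Hence $Z_0+U_0=\ell$.

The shadow of $(t,x)$ receives at most $U_0$ service. If $x>5\ell$, its remaining size stays above $4\ell+Z_0$. Every real job present during $[t,0]$ has remaining size at most $\max(4\ell,Z_0)$. Thus $\{t\}\times(5\ell,z]\subseteq\mathcal R(\eta)$, and

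$$K\ge K^*:=\int_{\mathcal U}\nu(5\ell,z]\,d\ell+\sum_{\text{tame},\ \ell\in\mathcal U}\tau\,\nu(5\ell,z].$$

*Step 2: averaging over tame busy periods.* A busy period of $Y_z$ with $m\le y$ is a busy period of $Y_y$ during which no job with size in $(y,z]$ arrives. With $p=\nu(y,z]$, this gives

$$\nu(0,z]\,\mathbf E[e^{-p'\tau};\,m\le y]=\nu(0,y]\,\mathbf E[e^{-(p+p')\tau_y}]\qquad(p'\ge0).$$

By (3.3), it follows that

$$\nu(0,z]\,\mathbf P\{m>y\}=\Phi_y(p),\tag{5.2}$$

$$p'+\nu(0,z]\,\mathbf E[1-e^{-p'\tau};\,m\le y]=\Phi_y(p+p')-\Phi_y(p).$$

Tame and blocking busy periods form independent Poisson processes. Take $y=4\ell$ and $p'=\nu(5\ell,z]$. By the exponential formula for Poisson processes, the mean of $e^{-K^*}$ given the blocking periods is

$$\exp\Big(-\int_{\mathcal U}a\Big)\le\exp\Big(-\int_0^\infty a+\sum_{\text{blocking}}\int_\ell^{m/4}a\Big).$$

*Step 3: averaging over blocking busy periods.* We use the exponential formula again, together with

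$$e^{\int_\ell^{m/4}a}-1=\int_\ell^{m/4}a(\ell')\,e^{\int_\ell^{\ell'}a}\,d\ell'.$$

By (5.1) and (5.2),

$$\begin{aligned}\log\mathbf E\exp\Big(\sum_{\text{blocking}}\int_\ell^{m/4}a\Big)&=\int_0^\infty a(\ell')\,\nu(0,z]\,\mathbf P\{m>4\ell'\}\int_0^{\ell'}e^{\int_\ell^{\ell'}a}\,d\ell\,d\ell'\\&\le\int_0^\infty\frac{a(\ell')}{4\ell'}\int_0^{\ell'}\Big(\frac{\ell'}\ell\Big)^{1/4}d\ell\,d\ell'=\frac13\int_0^\infty a.\end{aligned}$$

Therefore $\mathbf E[e^{-K^*}\mid Y_z(0)=0]\le e^{-H_z}$.

*Step 4: the restriction on $Y_r$.* Let $t^*$ be the time with label $z$, which is almost surely unique and an idle time of $Y_z$. The difference $Y_r-Y_z$ decreases only while $Y_z$ is idle, and at rate at most $1$. So $Y_r(0)\le kr$ implies $Y_r(t^*)\le kr+z\le2kr$.

The variable $K^*$ depends only on busy periods with labels below $z$. The busy periods with larger labels are independent of these, and seen from $t^*$ they have the law of the whole sequence seen from $0$. The arrivals of size greater than $z$ form an independent stationary Poisson process.

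Thus, given $Y_z(0)=0$, the variable $Y_r(t^*)$ is independent of $K^*$ and has the conditional law of $Y_r(0)$. Combining this with Steps 1 and 3 proves the lemma. ∎

### 5.4 Pairs of Idle Servers

**Lemma 5.5.** *If $0<z\le r$ and $H_z\ge8k$, then*

$$\mathbf E\Big[\binom{(k-N^{[z]})^+}2;\ Y_r\le kr\Big]\le\frac{Ck^3}{H_z}\,v(r)\,\frac rz.$$

*Proof.* Let $F(\xi)$ indicate that the single-server workload generated by $\xi$ and the arrivals with sizes in $(z,r]$ is at most $kr$ at time $0$. Adding a job cannot lower this workload, and raises it by at most the job's size. So

$$\mathbf 1(Y_r\le kr)\le F(\eta^\circ)\le\mathbf 1(Y_r\le kr+zN^{[z]}).$$

Let $\mathcal E=\{N^{[z]}=0,\ Y_r\le kr\}$. By Lemma 5.2, the expectation in the statement is at most $\mathbf E[g(K);\,\mathcal E]$, where

$$g(K)=\sum_{j=0}^{k-2}\binom{k-j}2\frac{K^j}{j!}.$$

Lemmas 5.2 and 5.3 also give

$$\mathbf E\Big[\frac{K^{k-1}}{(k-1)!};\ \mathcal E\Big]\le\mathbf P\{N^{[z]}=k-1,\ Y_r\le2kr\}\le Ck^2v(r)\frac rz.\tag{5.3}$$

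If $K\ge H_z/4$, then $k/K\le1/2$, and

$$g(K)\le\frac{K^{k-1}}{(k-1)!}\sum_{i\ge1}\binom{i+1}2\Big(\frac kK\Big)^i\le\frac{32k}{H_z}\,\frac{K^{k-1}}{(k-1)!}.$$

So (5.3) bounds the contribution of this case.

If $K<H_z/4$, then $g(K)\le k^2e^K\le k^2e^{H_z/2}e^{-K}$. By Lemmas 5.4 and 5.3, this case contributes at most $Ck^3e^{-H_z/2}v(r)\,r/z$. Since $e^{-H_z/2}\le2/H_z$, the result follows. ∎

### 5.5 The Gap at a Given Depth

The next lemma is a deterministic statement about $\nu$. It is the source of the exponent $1/3$.

**Lemma 5.6.** *If $z=2^J$ for an integer $J$, then*

$$\log\frac1{v(z)}\le C\,H_z^{2/3}\,n(2z)^{1/3}.$$

*Proof.* See Appendix B.

**Theorem 5.7.** *There is an absolute constant $C_0\ge3$ with the following property. Suppose that $v(r)\le e^{-w}$, that $\bar n\ge\max(1,n(2r))$, and that*

$$h:=\frac{w^{3/2}}{k\sqrt{\bar n}}\ge C_0.$$

*Then $G(r)\le Ck\,v(r)\,(\log h)/h$.*

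*Proof.* Let $z$ be an integer power of $2$ in $(r/(2h),r]$. By (4.1),

$$v(z)-v(r)\le V(r)/z\le8h\bar n\,v(r).$$

We have $h\bar n\le w^3$ and $w\ge C_0^{2/3}$. For large enough $C_0$, this gives

$$v(z)\le(1+8w^3)e^{-w}\le e^{-w/2}.$$

Lemma 5.6 now yields $H_z\ge ckh$, which is at least $8k$ for large enough $C_0$.

For $y\le r$, let $P_y$ count the pairs $j<i\le k$ with $X_j>y$ and $X_i>r$. Then

$$G(r)\le\frac1{kr}\int_0^r\mathbf E[P_y]\,dy.$$

By (3.1), $\mathbf E[P_y]\le k^2v(r)$. So the range $y\le r/h$ contributes at most $k\,v(r)/h$.

For $r/h<y\le r$, let $z$ be the power of $2$ with $z\le y<2z$. If $P_y>0$, then $N_r<k$, and so $Y_r\le kr$. Both members of each counted pair exceed $z$. Thus, by (3.2),

$$P_y\le\binom{(k-N^{[z]})^+}2\,\mathbf 1(Y_r\le kr).$$

By Lemma 5.5, the values of $y$ belonging to one $z$ contribute at most $Ck\,v(r)/h$. There are at most $2+\log_2h$ such $z$. ∎

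## 6 Uniform Optimality of SRPT-$k$ in Heavy Traffic

**Theorem 6.1.** *There is an absolute constant $C$ such that, in every M/G/k with finite mean job size and load $\rho\in(0,1)$,*

$$\Delta\le Ck^{5/3}n^{1/3}\qquad\text{and}\qquad \frac{\mathbf E[T^{\text{SRPT-}k}]}{\mathbf E[T^{\text{SRPT-}1}]}\le1+\frac{Ck^{5/3}}{L^{2/3}}.$$

*Proof.* We may assume $k\ge2$. If $n\le1$, then (4.3) and $\rho\le L\le n$ give $\Delta\le2kn\le2kn^{1/3}$.

Suppose $n>1$, and let $w_0=(C_0k)^{2/3}n^{1/3}$. In (4.2), use Corollary 4.2 for $w\le w_0$. For $w>w_0$, use Theorem 5.7 with $\bar n=n$, so that $h=C_0(w/w_0)^{3/2}$. This gives

$$\Delta\le k+kw_0+Ck\int_{w_0}^\infty\frac{1+\log(w/w_0)}{(w/w_0)^{3/2}}\,dw\le Ckw_0,$$

which is the first bound. The response time ratio equals $1+\Delta/n$, so the second bound follows from $n\ge L$. ∎

Since SRPT-1 is at least as good as every $k$-server policy, we obtain the following.

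**Corollary 6.2.** *Under the assumptions of Theorem 6.1, every $k$-server policy $P$ satisfies*

$$\mathbf E[T^{\text{SRPT-}k}]\le\big(1+Ck^{5/3}L^{-2/3}\big)\,\mathbf E[T^P].$$

*In particular, SRPT-$k$ is asymptotically optimal along every sequence of systems with $\rho\to1$ and $k=o(L^{2/5})$. The size distribution may vary arbitrarily along the sequence.*

## 7 Tightness

In this section $k\ge2$ is fixed, and constants may depend on $k$.

### 7.1 A Lower Bound at One Scale

We show that $G(r)$ is comparable to $u(r)$ when jobs of intermediate size are rare relative to the variance supplied by small jobs.

**Lemma 7.1.** *Let $r>y_0>0$ and $\beta\ge1$. Suppose $\sigma=\int_{(0,y_0]}x^2\,\nu(dx)>0$, and put $s(y)=2\sqrt{\theta(y)/\sigma}$. Assume*

$$ky\,s(y)\le1\ \text{ on }[y_0,r],\qquad\int_{y_0}^rs(y)\,dy\le\frac1{12k},\qquad r\theta(r)\le\beta u(r).$$

*Then*

$$G(r)\ge\min\Big(\frac1{48k\beta},\frac{e^{-\lambda ky_0}}8\Big)u(r)-ky_0\,\theta(r-y_0)-\varepsilon.$$

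*Proof.* The definition of $G$ gives

$$G(r)\ge\frac{\mathbf E[I_rW_r]}r+\frac12\mathbf P\{r<X_1<\infty\}.\tag{7.1}$$

Let $M$ be the largest remaining size that is at most $r$, with $M=0$ if there is none. For $y_0<y<r$, let $\kappa(y)$ be the rate at which $M$ decreases through $y$. At such a crossing the job attaining $M$ is in service, so $W_r\le ky$.

Let $s=s(y)$, and apply rate conservation to $f=\mathbf 1(M\le y)e^{-sW_r}$.

- Continuous service and new arrivals contribute $(\psi_y(s)-\nu(y,r])\,\mathbf E[f]-s\,\mathbf E[I_rf]$.
- Jobs served down to remaining size $r$ contribute at least $-\theta(r)$.
- Downward crossings of $y$ by $M$ contribute at least $e^{-sky}\kappa(y)\ge\kappa(y)/e$.

By (3.4), $\psi_y(s)\ge\sigma s^2/4=\theta(y)\ge\nu(y,r]$. Therefore, for almost every $y$,

$$\kappa(y)\le e\,\big(s(y)u(r)+\theta(r)\big).$$

Whenever $I_r>0$ and $M>0$, the variable $M$ decreases at speed $1/k$. With $\gamma=1/(12k\beta)$, we obtain

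$$\mathbf E[I_r;\,y_0<M\le\gamma r]\le k\int_{(y_0,\gamma r]}\kappa(y)\,dy\le\frac e6\,u(r)\le\frac{u(r)}2.$$

Since $\mathbf E[I_r]=u(r)$, at least one of the following cases holds.

*Case 1: $\mathbf E[I_r;\,M>\gamma r]\ge u(r)/4$.* Then the first term of (7.1) is at least $\gamma u(r)/4$, which suffices.

*Case 2: $\mathbf P\{N_r<k,\ M\le y_0\}\ge u(r)/4$.* Suppose that, from such a state, nothing arrives for time $ky_0$. All jobs of remaining size at most $y_0$ then finish, and all others stay above $r-y_0$. By stationarity,

$$\mathbf P\{X_1>r-y_0\}\ge e^{-\lambda ky_0}u(r)/4.$$

By (3.1), $\mathbf P\{r-y_0<X_1\le r\}\le ky_0\,\theta(r-y_0)$ and $\mathbf P\{X_1=\infty\}\le\varepsilon$. The second term of (7.1) now gives the result. ∎

### 7.2 The Exponents Are Best Possible

**Theorem 7.2.** *For each $k\ge2$ there is $c_k>0$ such that, for every $\rho$ sufficiently close to $1$, some bounded size distribution at load $\rho$ has $n\le3L$ and $\Delta\ge c_kL^{1/3}$.*

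*Proof.* Take $L$ large, and set

$$\delta=L^{-2/3},\qquad R_1=\exp\big(L^{1/3}/(24k)\big),\qquad R_2=\frac{\delta^2}{\varepsilon^2R_1}.$$

Then $\varepsilon R_1/\delta\to0$ as $L\to\infty$, so $R_2>R_1$. Define $\nu$ by $x\,\nu(dx)=-dv(x)$, where

$$v(r)=\begin{cases}1,&r<1,\\ \delta/r,&1\le r\le R_1,\\ \delta/\sqrt{R_1r},&R_1\le r\le R_2,\\ \varepsilon,&r\ge R_2.\end{cases}$$

Thus $\nu$ has an atom of mass $1-\delta$ at $1$, density $\delta x^{-3}$ on $(1,R_1)$, and density $\frac12\delta R_1^{-1/2}x^{-5/2}$ on $(R_1,R_2)$. The load is $\rho$, the sizes lie in $[1,R_2]$, and $\lambda\le1$.

*The gap.* On $[1,R_1]$ we have $\theta(r)\le\delta/(2r^2)$, and hence $u(r)\ge\delta/(2r)\ge r\theta(r)$.

Take $y_0=\beta=1$. Then $\sigma\ge1/2$ and $s(y)\le2\sqrt\delta/y$ on $[1,R_1]$. Since $2\sqrt\delta\log R_1=1/(12k)$, Lemma 7.1 applies for $2\le r\le R_1$ when $L$ is large. It gives

$$G(r)\ge\frac{c\,\delta}r-\frac{k\delta}{2(r-1)^2}-\varepsilon,$$

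with $c>0$ depending only on $k$. So there is $R_0$, depending only on $k$, such that $G(r)\ge c\delta/(2r)$ on $[R_0,R_1]$ for all large $L$. On this interval $\mu(dr)=dr/\delta$. By (4.2),

$$\Delta\ge\frac c2\log\frac{R_1}{R_0}\ge c_kL^{1/3}.$$

*The single-server cost.* We split the integral $n=\int_0^\infty V(r)/(2r^2v(r))\,dr$ into four ranges.

| Range of $r$ | Upper bound on $V(r)$ | Upper bound on contribution |
|---|---|---|
| $(0,1)$ | $r^2$ | $1/2$ |
| $[1,R_1]$ | $1+\delta\log R_1+\delta/2\le2$ | $\delta^{-1}\log R_1=L/(24k)$ |
| $[R_1,R_2]$ | $2+2r\,v(r)$ | $2/\delta+\log(R_2/R_1)\le2/\delta+2L$ |
| $[R_2,\infty)$ | $2+2R_2\varepsilon$ | $1/(R_2\varepsilon)+1\le1/\delta+1$ |

Since $1/\delta=L^{2/3}$, the total is at most $3L$ for large $L$. ∎

In this family, $\Delta$ is of order $n^{1/3}$ and $\Delta/n$ is of order $L^{-2/3}$. Both bounds of Theorem 6.1 are therefore attained up to factors depending only on $k$.

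### 7.3 Pareto Sizes

For a fixed distribution, our estimates can give more than Theorem 6.1.

**Theorem 7.3.** *Fix $k\ge2$ and $\alpha>1$, and let $\mathbf P\{S>x\}=x^{-\alpha}$ for $x\ge1$. As $\rho\to1$:*

1. *if $\alpha>2$, then $\Delta=\Theta(L)$;*
2. *if $\alpha<2$, then $\Delta=O((\log L)^2)$.*

*Proof.* Take $\rho\ge1/2$, and let constants depend on $k$ and $\alpha$. For $r\ge1$,

$$v(r)=\varepsilon+\rho r^{1-\alpha},\qquad u(r)=\varepsilon+\rho r^{1-\alpha}/\alpha.$$

Suppose $\alpha>2$. For a sufficiently large $y_0$, independent of $\rho$, Lemma 7.1 applies to all $r>y_0$ with $\beta=\alpha-1$. Hence $G(r)\ge c\,v(r)-\varepsilon$ for all $r$ beyond a constant $R_0$. We have

$$\int_{R_0}^\infty v\,d\mu=\log\frac{v(R_0)}\varepsilon=L-O(1),\qquad\varepsilon\,\mu(0,\infty)\le1.$$

So $\Delta\ge cL-O(1)$ by (4.2). The matching upper bound is (4.3).

Suppose $\alpha<2$. Then $V(y)=O(y^{2-\alpha})$ for $y\ge1$, so $n(2r)=O(1+\log r)$ for $r\ge1$. For $1\le w\le L-1$, we have $\rho r_w^{1-\alpha}\ge e^{-w}/2$, and hence $\log r_w=O(w)$.

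We may therefore take $\bar n$ proportional to $w$ in Theorem 5.7, which makes $h$ proportional to $w$. This gives $e^wG(r_w)=O((\log w)/w)$ for $w$ between a constant and $L-1$. Integrating in (4.2), with Corollary 4.2 for the remaining depths, proves the claim. ∎

## 8 Conclusion

For a fixed number of servers and any size distribution with finite mean, the mean number of jobs under SRPT-$k$ exceeds that under SRPT-1 by at most a constant times the cube root of the latter. The limit theorem of [3] therefore holds uniformly over size distributions. For fixed $k\ge2$, the worst ratio exceeds $1$ by order $(\log\frac1{1-\rho})^{-2/3}$.

Three questions remain. We do not know the best dependence on $k$ in Theorem 6.1. Our extremal distributions vary with the load, so the slowest rate for a single fixed distribution is not determined here. Finally, our lower bounds compare SRPT-$k$ with SRPT-1, and they do not determine its distance from the best $k$-server policy.

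## A Stationarity and Comparisons

*Proof of Lemma 3.1.*

*Monotonicity.* Adding arrivals never reduces the number of jobs under SRPT-$k$. To see this, list the remaining sizes of two systems in decreasing order, padded with zeros, and suppose $x\le x'$ coordinatewise. A common arrival preserves this order, and so does an arrival to $x'$ alone.

Between arrivals, suppose the $i$th coordinates are equal and positive. Let $N\le N'$ be the numbers of jobs. If the coordinate of $x'$ is being served, then $i>N'-k\ge N-k$, so the coordinate of $x$ is also being served. The paths are piecewise linear, so the order persists.

*Stationarity.* Start the system empty. Work done cannot exceed work arrived, so the expected time in $[0,t]$ with fewer than $k$ jobs is at least $\varepsilon t$. The expected time during which some job of remaining size greater than $r$ is served is at most $kt\lambda\mathbf E[(S-r)^+]$. For large $r$ this is at most $\varepsilon t/2$.

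So, for expected time at least $\varepsilon t/2$, there are fewer than $k$ jobs and all have remaining size at most $r$. From such a state, the system is empty $kr$ time units later with probability at least $e^{-\lambda kr}$. It is therefore empty for a positive long-run fraction of time. Hence its regeneration cycles have finite mean, and it has a two-sided stationary version.

By monotonicity, a system started empty at time $-T$ agrees with the stationary version from the latter's first empty time after $-T$. Letting $T\to\infty$ shows that the stationary state is a function of the past arrivals.

*Proof of (3.1).* Each job of size greater than $y$ spends time $k\,dy$ in service with remaining size in $dy$. Little's law gives the first identity, and integrating it over $(0,r]$ gives the second.

*Proof of (3.2).* The jobs of remaining size at most $z$ form an SRPT-$k$ system. Its input consists of the arrivals of size at most $z$, together with larger jobs as they reach remaining size $z$. Monotonicity gives $N^{[z]}\le N_z$.

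The process $W_r$ receives all the input of $Y_r$ and drains at rate at most $1$, so $Y_r\le W_r$. For the upper bound we argue as in [3]. If $N_r<k$, then $W_r\le kr$. During an interval with $N_r\ge k$, no job above $r$ is served, so $W_r$ has the same input as $Y_r$ and drains at rate $1$. At the start of such an interval, $W_r\le kr$. Thus $W_r\le Y_r+kr$. ∎

## B The Depth Inequality

*Proof of Lemma 5.6.*

*A lower bound on $a(\ell)$.* For $\ell<z/5$, put

$$y=4\ell,\quad p=\nu(4\ell,z],\quad p'=\nu(5\ell,z],\quad s=\Phi_y(p+p'),\quad \sigma=\int_{(0,y]}x^2\,\nu(dx).$$

Concavity of $\Phi_y$ gives $a(\ell)\ge p'/\psi_y'(s)$, and we have $\psi_y'(s)\le v(y)+s\sigma$. Since $s\le2p/v(y)\le2/y$, inequality (3.4) gives $s^2\sigma/4\le2p$. Using $\sigma\le V(y)$, we obtain

$$a(\ell)\ge\frac{p'}{v(y)+3\sqrt{p\,V(y)}}.\tag{B.1}$$

*Runs of dyadic blocks.* For integers $j\le J$, write

$$v_j=v(2^j),\qquad V_j=V(2^j),\qquad b_j=v_{j-1}-v_j,\qquad m_j=\frac{V_j}{2^jv_j}.$$

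By (4.1), $\sum_{j\le J}m_j\le4n(2z)$.

Call $j$ a *head* if $b_{j-1}\le4b_j$. A *run* consists of a head and the consecutive non-heads that follow it, up to index $J$. Every $j\le J$ belongs to a run, because stepping backward from a non-head multiplies $b_j$ by more than $4$, while all $b_j\le1$.

*The contribution of a head to $H_z$.* For a head $j$, let $A_j$ be the integral of $a$ over $[2^j/16,\,2^j/10]$. These intervals are disjoint, so $\sum_jA_j\le\frac32H_z$.

Put $q=\nu(2^{j-1},z]\ge2^{-j}b_j$. On the interval of integration,

$$p'\ge q,\qquad p\le q+2^{2-j}b_{j-1}\le17q,\qquad v(y)\le v_{j-2}\le5v_{j-1},\qquad V(y)\le V_j.$$

By (B.1),

$$A_j\ge c\min\Big(\frac{b_j}{v_{j-1}},\sqrt{\frac{2^jb_j}{V_j}}\Big)\ge c\,\frac{b_j}{v_{j-1}}\sqrt{\frac{2^jb_j}{V_j}}.\tag{B.2}$$

The last step uses $b_j\le v_{j-1}$ and $2^{j-1}b_j\le V_j$.

*The contribution of a run to $n(2z)$.* Consider a run $j,\dots,j'$, and let $Q=v_{j-1}/v_{j'}$. Within the run, $b_{j+i}\le4^{-i}b_j$. Summing gives

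$$\frac{b_j}{v_{j-1}}\ge\frac34\Big(1-\frac1Q\Big).\tag{B.3}$$

Choose $i=\min(j'-j,\lceil\log_4Q\rceil)$, so that $2^i\le2\sqrt Q$. Either $j+i=j'$, or

$$v_{j+i}-v_{j'}\le4^{-i}b_j\le v_{j-1}/Q=v_{j'}.$$

In both cases $v_{j+i}\le2v_{j'}$. Hence

$$m_{j+i}\ge\frac{V_j}{4\cdot2^jv_{j'}\sqrt Q}=\frac{V_j\sqrt Q}{4\cdot2^jv_{j-1}}.\tag{B.4}$$

*Summation.* Combining (B.2), (B.3) and (B.4),

$$A_j^2\,m_{j+i}\ge c\,(1-1/Q)^3\sqrt Q\ge c\,(\log Q)^3.$$

The selected indices $j+i$ are distinct for distinct runs. The values of $\log Q$ sum over all runs to $\log(1/v(z))$. Hölder's inequality now gives

$$\log\frac1{v(z)}\le C\sum_{\text{runs}}A_j^{2/3}m_{j+i}^{1/3}\le C\Big(\sum_{\text{heads}}A_j\Big)^{2/3}\Big(\sum_{j\le J}m_j\Big)^{1/3}\le C\,H_z^{2/3}\,n(2z)^{1/3}.\qquad∎$$
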